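# Limit Points of Hit-and-Run Annealing on a Nondegenerate Manifold of Global Minimizers

Claude

*Autonomous unpublished manuscript*

We determine when the iterates of Simulated Annealing with Hit-and-Run candidates converge to a point. We assume that the global minimizers form a compact nondegenerate manifold, of positive dimension and codimension $q$, in the interior of a convex feasible region. For every nonincreasing, possibly adaptive, temperature schedule $T_k$, the iterates converge, up to a null event, exactly when $\sum T_k$ (for $q=2$), $\sum T_k^{3/2}\log(e+1/T_k)$ (for $q=3$) or $\sum T_k^{3/2}$ (for $q\ge4$) is finite. For $q=1$ they almost surely do not converge. When convergence fails, they accumulate on at least one entire component of the manifold. For $q\geq 2$ the criterion survives sample averaging of a fixed sub-Gaussian noise with nondecreasing sample sizes of at least $T_k^{-2}$. For $q\ge3$ it can be destroyed by biased errors of size $o(T_k)$. A cluster of three or four Lennard-Jones particles with fixed centroid, annealed at temperature $k^{-\alpha}$, stops turning if and only if $\alpha>2/3$.

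Keywords: Global Optimization, Simulated Annealing, Hit-and-Run, Non-isolated Minimizers, Simulation-Optimization

## 1. Introduction

We study the points visited by Markov chain search for the problem

$$\min f(x)\ \text{ s.t. } x\in S\subset R^d \tag{1}$$

when there is a continuum of solutions. Here $S$ is compact and convex with nonempty interior, and the minimum value is normalized to be $0$. The algorithm combines the Hit-and-Run generator of Smith [14] with the stochastic acceptance probabilities of Ghate and Smith [9].

**Algorithm 1.1.** *Hit-and-Run Search*

1. Fix $X_0$ in the interior of $S$ and put $k=0$.
2. Draw a uniform direction, and let $Y_{k+1}$ be uniform on the chord of $S$ through $X_k$ in that direction.
3. Compute a random number $\mathcal P_k\in[0,1]$, which may depend on $Y_{k+1}$ and on the past. Put $X_{k+1}=Y_{k+1}$ with probability $\mathcal P_k$, and $X_{k+1}=X_k$ otherwise.
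4. Increase $k$ by one and repeat from step 2.

Ghate and Smith prove that $f(X_k)\to0$ in probability for a broad class of acceptance rules. Their test problem is a molecular cluster whose energy is invariant under rotations, so value convergence does not tell us whether the cluster ever stops turning. We ask when $X_k$ itself converges, and which minimizers are its limit points when it does not.

The second section answers both questions for nonincreasing temperatures and a nondegenerate manifold of minimizers interior to $S$. The third contains the proof. The fourth treats noisy objective functions. The fifth returns to the cluster, where the critical schedule $k^{-2/3}$ lies inside the range of schedules tested in [9].

The convergence theory of continuous Simulated Annealing (SA) and Improving Hit-and-Run [2,9,13,16], including its almost sure results [2,8], is mainly concerned with function values. Convergence of the iterates follows when the minimizer is unique, as in the recent analysis of noisy random search in [17]. More is known about non-isolated minimizers for diffusions. Hwang [10] identified the zero-temperature limit of the Gibbs measures, and logarithmic cooling gives convergence to it in distribution [6]. Katzenberger [11] described the slow motion along an attracting manifold. The closest pathwise result is that of Dereich and Kassing [7]. They prove that locally confined gradient diffusions in a Łojasiewicz landscape converge when the noise amplitude is $O(t^{-\beta})$ with $\beta>1$, and give a counterexample for $\beta=1$.

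The role of the codimension has been noticed at fixed temperature. Beskos et al. [4] show that it decides between long and short steps for Random Walk Metropolis near a flat ridge. Bou-Rabee et al. [5] find that Hit-and-Run on an ill-conditioned Gaussian passes from ballistic to diffusive behavior as stiff directions are added.

We know of no earlier necessary and sufficient condition for the iterates of continuous SA to converge when the minimizers are not isolated. The one given here needs neither detailed balance nor closeness to equilibrium. It therefore covers adaptive schedules, abrupt drops in temperature, zero temperature and estimation errors in one argument.

## 2. Conditions for Convergence of the Iterates

We use four conditions. The first is geometric.

**Condition 2.1.** *The function $f$ is Borel. Its set of minimizers $M=\{f=0\}$ is a compact smooth submanifold, without boundary, of the interior of $S$. It has dimension $m\ge1$ and codimension $q=d-m\ge1$. The function $f$ is smooth near $M$, has Hessian of rank $q$ on $M$, and is bounded away from $0$ outside each neighborhood of $M$. Finally, $X_0\notin M$.*

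Let $\mathcal F_k$ be the history before $Y_{k+1}$ is drawn. Let $\ell(x,z)$ be the length of the chord through $x$ in direction $z$, and $\omega_d$ the area of the unit sphere. Given $\mathcal F_k$, the candidate has density $r(X_k,\cdot)$, where

$$r(x,y)=\frac{2}{\omega_d\,\ell(x,y-x)\,|y-x|^{d-1}}. \tag{2}$$

In particular, almost surely every $X_k$ is an interior point outside $M$. Write

$$p_k(y)=E[\mathcal P_k\mid\mathcal F_k,Y_{k+1}=y],\qquad \Delta=f(y)-f(X_k).$$

For $u\ge0$ we read $e^{-u/0}$ as $1\{u=0\}$.

**Condition 2.2.** *The temperatures $T_k$ are $\mathcal F_k$-measurable, and $1\ge T_0\ge T_1\ge\dots\ge0$.*

**Condition 2.3.** *There is a constant $\kappa\in(0,1]$ such that, for all $k$ and $y$,*

$$\kappa\,1\{\Delta\le\kappa T_k\}\ \le\ p_k(y)\ \le\ \kappa^{-1}e^{-\kappa\Delta^+/T_k}. \tag{3}$$

Put $s_k=\sqrt{T_k}$. For $q\ge2$ define two increasing functions, both vanishing at $0$, by

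$$\Lambda(h)=\begin{cases}h^2,&q=2,\\ h^3\log(e+1/h),&q=3,\\ h^3,&q\ge4,\end{cases}\qquad \eta(h)=\begin{cases}1/\log(e+1/h),&q=2,\\ \Lambda(h)/h^2,&q\ge3.\end{cases} \tag{4}$$

**Condition 2.4** (imposed only if $q\ge2$). *There are $\mathcal F_k$-measurable Borel functions $a_k:R\to[0,1]$ such that $a_k(\Delta)$ obeys the bounds in (3) for all real $\Delta$, and*

$$|p_k(y)-a_k(\Delta)|\le A\,\eta(s_k)\,e^{-\kappa\Delta^+/T_k}\quad\text{for all }y, \tag{5}$$

$$|a_{k+1}(\Delta)-a_k(\Delta)|\le\delta_k\,e^{-\kappa|\Delta|/T_k}\quad\text{for all }\Delta. \tag{6}$$

*Here $A$ is a constant, and the random variables $\delta_k\ge0$ satisfy $\sum\delta_ks_k<\infty$ almost surely.*

Condition 2.3 says that $T_k$ is the scale on which deteriorations are tolerated. Condition 2.4 says that acceptance is nearly a function of $\Delta$, and that this function does not oscillate in time.

The usual rules satisfy these conditions under every schedule allowed by Condition 2.2. For the Metropolis and Barker rules, $p_k(y)=a(\Delta/T_k)$ with $|a'(u)|\le e^{-|u|}$ almost everywhere. For $T'\le T$,

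$$|a(\Delta/T)-a(\Delta/T')|\le e^{-|\Delta|/T}-e^{-|\Delta|/T'}\le2\,(1-T'/T)\,e^{-|\Delta|/(2T)}. \tag{7}$$

The last step is immediate if $T'\le T/2$, and follows from the mean value theorem otherwise. We may thus take $\kappa=1/4$, $A=0$ and $\delta_ks_k\le4(s_k-s_{k+1})$. Improving Hit-and-Run [16] is the case $T_k\equiv0$.

The following picture explains the function $\Lambda$. At temperature $s^2$ the chain lives in a tube of width $s$ around $M$. A move of length about $t\ge s$ has probability of order $s^qt^{1-q}$. Long moves therefore occur at rate $s^q$, and the mean square displacement per step is of order $\Lambda(s)$. The difficulty lies in the *mean* displacement. Chord lengths depend on direction, so for $q\ge3$ the natural bound on it is $s^2$, which is much larger than $\Lambda(s)$. We will show that this drift cancels over time.

Let $\mathcal L$ be the set of limit points of $(X_k)$.

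**Theorem 2.5.** *Under Conditions 2.1–2.4, the following hold almost surely.*

*(a) If $q=1$, or if $\sum s_k^q=\infty$, then $\mathcal L\supset M$.*

*(b) If $q\ge2$, $\sum s_k^q<\infty$ and $\sum\Lambda(s_k)=\infty$, then $\mathcal L$ is exactly one connected component of $M$.*

*(c) If $q\ge2$ and $\sum\Lambda(s_k)<\infty$, then $X_k$ converges to a point of $M$.*

*In particular, $X_k$ converges if and only if $q\ge2$ and $\sum\Lambda(s_k)<\infty$.*

## 3. Proof of the Main Theorem

We remove the drift by adding the solution of a Poisson equation to a test function, a device familiar from stochastic approximation [3]. The particular feature here is that the drift is an odd function of the position across the tube. On odd functions the equation can be solved with bounds that are uniform down to zero temperature.

Positive constants $c,C$ may change from line to line. They may depend on the problem, on $\kappa$ and $A$, and on a fixed test function, but not on $k$, the temperature or the current point. We use three standard facts, each valid almost surely.

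* **(F1)** [12] Let $V_k,A_k,B_k\ge0$ be adapted, with $E[V_{k+1}|\mathcal F_k]\le V_k-A_k+B_k$. On $\{\sum B_k<\infty\}$, $V_k$ has a finite limit and $\sum A_k<\infty$.
* **(F2)** [15, Ch. 12] A martingale with bounded increments and conditional variances $v_k$ converges on $\{\sum v_k<\infty\}$. It is $o(\sum_{k\le n}v_k)$ on the complement.
* **(F3)** [15, Ch. 12] Events $E_k\in\mathcal F_{k+1}$ occur infinitely often exactly when $\sum P[E_k|\mathcal F_k]=\infty$.

By the Morse–Bott lemma [1], each point of $M$ is the center of a smooth chart $\Phi(t,u)$, $(t,u)\in R^m\times R^q$, in which $f(\Phi(t,u))=|u|^2$. Put $U_j=\{|t|<jb,\ |u|<jb\}$. We take $b\le1/3$ so small that $\Phi$ is a diffeomorphism from a neighborhood of $\overline{U_3}$ into the interior of $S$. Finitely many sets $\Phi(U_1)$ cover $M$. Consequently, for all $x$ and all $\lambda\ge h>0$,

$$\mathrm{vol}\{f\le h^2\}\le Ch^q,\qquad \mathrm{vol}\{y:f(y)\le h^2,\ |y-x|\le\lambda\}\le C\lambda^mh^q. \tag{8}$$

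By (2), $c|y-x|^{1-d}\le r(x,y)\le C|y-x|^{-d}$. The upper bound improves to $C|y-x|^{1-d}$ when $x$ or $y$ lies in a fixed compact subset of the interior.

The effective width of the tube is

$$\rho_k(x)=\min\{1,\sqrt{T_k+f(x)}\},\qquad\rho_k=\rho_k(X_k).$$

In one-step estimates, $x$ is an interior point outside $M$, and we write $T=T_k$, $s=s_k$, $\rho=\rho_k(x)$ and $\Delta=f(y)-f(x)$. Let

$$\mu_j(h)=h^q\int_0^1(\lambda+h)^{j-q}\,d\lambda.$$

For $h\le1$ and $q\ge2$ we have $\mu_0(h)\asymp h$ and $\eta(h)\mu_1(h)\asymp\mu_2(h)\asymp\Lambda(h)\ge h^q$. For $h\le 1$ and $q=1$ we have $\mu_0(h)\asymp h\log(e/h)$.

**Lemma 3.1.** *Fix $\theta,\epsilon>0$. For $j=0,1,2$ and $h>0$,*

$$\int_{\{f\le h^2\}}(|y-x|+h)^j\,r(x,y)\,dy\le C\mu_j(h), \tag{9}$$

$$\int(|y-x|+\rho+\rho_k(y))^j\,e^{-\theta\Delta^+/T}r(x,y)\,dy\le C_\theta\,\mu_j(\rho), \tag{10}$$

$$\int_{|y-x|\ge\epsilon}e^{-\theta\Delta^+/T}r(x,y)\,dy\le C_{\theta,\epsilon}\,\rho^q. \tag{11}$$

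*Proof.* Choose $h_0>0$ so that $\{f\le h_0^2\}$ lies in a compact subset of the interior. For $h\ge h_0$, the left side of (9) is at most $Ch^j\le C\mu_j(h)$. For $h<h_0$, the ball $|y-x|\le h$ contributes at most $Ch^{j+1}\le C\mu_j(h)$. By (8), the shell $\lambda<|y-x|\le2\lambda$ contributes at most $Ch^q\lambda^{j+1-q}$. Summing over $\lambda=h,2h,4h,\dots$ up to the diameter of $S$ gives (9).

The other two bounds are trivial if $\rho=1$. Otherwise,

$$e^{-\theta\Delta^+/T}\le\sum_{i\ge1}e^{-\theta(i-1)}\,1\{f(y)\le i\rho^2\}.$$

On the $i$th set, $\rho_k(y)\le2\sqrt i\,\rho$. Since $\mu_j(\sqrt i\,\rho)\le i^d\mu_j(\rho)$, (10) follows from (9). For (11), use $r\le C\epsilon^{-d}$ and the first bound in (8). $\square$

The next lemma shows that any lag of the chain behind its temperature does not affect the series in the theorem, except in codimension one.

**Lemma 3.2.** *Assume Conditions 2.1–2.3. If $q\ge2$ and $\psi(h)$ is either $h^q$ or $\Lambda(h)$, then almost surely $\sum\psi(\rho_k)$ and $\sum\psi(s_k)$ converge or diverge together. If $q=1$, then $\sum\rho_k=\infty$ almost surely.*

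*Proof.* Put $R(y)=\min\{1,\sqrt{f(y)}\}$ and $R=R(x)$, where $x=X_k$.

Let $q\ge2$ and $\varphi(h)=\psi(h)/h$. Then $\lambda\varphi(h)\le\varphi(\lambda h)\le\lambda^d\varphi(h)$ for $\lambda\ge1$. The set $\{f\le R^2/4\}$ contains a ball of radius $cR$ within distance $CR$ of $x$. The chain moves into this ball with probability at least $cR$, and $\varphi(R(\cdot))$ then falls by at least $\varphi(R)/2$. Downhill moves thus produce an expected decrease of at least $c\psi(R)$.

Uphill moves are possible only if $T>0$, and they satisfy $R(y)^2\le R^2+\Delta^+$. If $R\ge s$, then

$$\varphi(R(y))-\varphi(R)\le\varphi(R)\big[(1+\Delta^+/R^2)^{d/2}-1\big]\le C\varphi(R)\frac{s^2}{R^2}(1+\Delta^+/T)^{d/2}.$$

By (3) and (10) with $j=0$ and $\theta=\kappa/2$, the expected increase is at most $C\psi(R)s^2/R^2$. This is at most half the expected decrease when $R/s$ exceeds a large constant, and at most $C\psi(s)$ otherwise. If $R<s$, then $\varphi(R(y))\le\varphi(s)(1+\Delta^+/T)^{d/2}$, and the expected increase is again at most $C\psi(s)$. As $\psi(\rho)\le C\psi(R)+C\psi(s)$, we obtain

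$$E[\varphi(R(X_{k+1}))\mid\mathcal F_k]\le\varphi(R(X_k))-c\psi(\rho_k)+C\psi(s_k). \tag{12}$$

The claim follows from (F1) and $s_k\le\rho_k$.

Now let $q=1$ and $V(y)=\log\log(e/R(y))$. By concavity,

$$V(y)-V(x)\le\frac{\log^+(R/R(y))}{\log(e/R)}.$$

By (9),

$$\int\log^+\frac{R}{R(y)}\,r(x,y)\,dy\le C\int_0^R\frac{\mu_0(h)}h\,dh\le CR\log(e/R).$$

Hence $E[V(X_{k+1})|\mathcal F_k]\le V(X_k)+C\rho_k$. On $\{\sum\rho_k<\infty\}$, (F1) makes $V(X_k)$ bounded, while $R(X_k)\to0$ makes it unbounded. This event is therefore null. $\square$

**Lemma 3.3.** *Assume Conditions 2.1–2.3. Almost surely on $\{\sum\rho_k^q=\infty\}$, we have $\mathcal L\supset M$. Almost surely on the complement, $\rho_k\to0$ and $\mathcal L$ is contained in one component of $M$.*

*Proof.* Let $B$ be a ball centered on $M$. The set $B\cap\{f\le\kappa\rho_k^2\}$ has volume at least $c_B\rho_k^q$, and $\Delta\le\kappa T_k$ on it. Since $r\ge c$, (3) gives $P[X_{k+1}\in B|\mathcal F_k]\ge c_B\rho_k^q$. The first claim follows from (F3), applied to countably many balls.

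If $\sum\rho_k^q<\infty$, then $f(X_k)\to0$, so $X_k$ approaches $M$. Also $|X_{k+1}-X_k|\to0$, by (11) and (F3). The second claim follows because $M$ has finitely many components, at positive distances from one another. $\square$

We next study the motion across the tube in flat coordinates. Let $q\ge2$. For $u,v\in R^q$ with $u\ne0$, put

$$\bar\rho(u)=\sqrt{T+|u|^2},\qquad\Delta=|v|^2-|u|^2,\qquad\Gamma=|v-u|+\bar\rho(u)+\bar\rho(v).$$

For fixed $\theta>0$ and $j=0,1$,

$$\int\Gamma^j\,|v-u|^{1-q}e^{-\theta\Delta^+/T}dv\le C\bar\rho(u)^{j+1}, \tag{13}$$

$$\int\Gamma\,|v-u|^{1-q}e^{-\theta|\Delta|/T}dv\le Cs\,\bar\rho(u). \tag{14}$$

To see this, use polar coordinates about $u$, in which $|v-u|^{1-q}dv$ is length along rays times surface measure. On $\{\Delta\le iT\}$, both $\Gamma$ and the distance along a ray are at most $C\sqrt i\,\bar\rho(u)$. Along a ray, $\Delta$ is a monic quadratic with real roots, so the part of the ray where $|\Delta|\le iT$ has length at most $4\sqrt{iT}$. Summing over $i\ge1$ with weights $e^{-\theta(i-1)}$ gives both bounds.

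**Lemma 3.4.** *Let $a(\Delta)$ obey the bounds in (3) at temperature $T$. Let $\bar K$ be an even function on $R^q$ with $\bar K(w)\asymp|w|^{1-q}$. Put*

$$J(u,v)=\bar K(v-u)\,a(|v|^2-|u|^2),\qquad L\chi(u)=\int(\chi(v)-\chi(u))\,J(u,v)\,dv.$$

*Let $j\in\{0,1\}$, and let $H$ be an odd Borel function with $|H|\le\bar\rho^{\,j+1}$. Then $L\chi=-H$ on $R^q\setminus\{0\}$ has exactly one odd solution with $\chi(u)=O(1+|u|)$. It satisfies $|\chi|\le C\bar\rho^{\,j}$, with $C$ independent of $T$, $a$ and $H$.*

*Proof.* If $|v|^2\le\kappa\bar\rho(u)^2$, then $\Delta\le\kappa T$ and $|v-u|\le2\bar\rho(u)$. Hence

$$J(u,v)\ge J_0(u,v):=c\,\bar\rho(u)^{1-q}\,1\{|v|^2\le\kappa\bar\rho(u)^2\}.$$

Together with (13), this shows that $\nu(u)=\int J(u,v)\,dv$ and $\int J_0(u,v)\,dv$ are both comparable to $\bar\rho(u)$. The positive operator

$$Q\chi(u)=\frac1{\nu(u)}\int\chi(v)\,(J-J_0)(u,v)\,dv$$

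therefore satisfies $Q1\le1-2c_0$ for a constant $c_0>0$. It maps odd functions to odd functions. An odd function integrates to zero against $J_0(u,\cdot)$, so for odd $\chi$ the equation $L\chi=-H$ is equivalent to $\chi=Q\chi+H/\nu$.

Let $V(u)=(A_0T+|u|^2)^{1/2}$ with $A_0\ge1$. If $T>0$, then $V(v)\le V(u)(1+\Delta^+/(A_0T))$, and (13) gives

$$QV\le(1-2c_0+C/A_0)V\le(1-c_0)V$$

for a large constant $A_0$. If $T=0$, the same bound holds because $J$ vanishes for $|v|>|u|$.

Since $|H/\nu|\le CV^j$, the series $\chi=\sum_{i\ge0}Q^i(H/\nu)$ is an odd solution bounded by $CV^j\le C\bar\rho^{\,j}$. The difference of two solutions is fixed by $Q$ and bounded by a multiple of $1+V$, so it vanishes. $\square$

**Lemma 3.5.** *Let $q\ge2$, let $a_k$ be as in Condition 2.4, and let $g$ be smooth on $R^d$. There are $\mathcal F_k$-measurable functions $G_k$ on $S$ such that*

$$|G_k(y)-g(y)|\le C\rho_k(y), \tag{15}$$

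$$\sup_S|G_{k+1}-G_k|\le C\delta_ks_k, \tag{16}$$

$$\Big|\int(G_k(y)-G_k(x))\,a_k(\Delta)\,r(x,y)\,dy\Big|\le C\Lambda(\rho_k(x)). \tag{17}$$

*Inequality (5) is not needed for this statement.*

*Proof.* If $g$ vanishes near $M$, take $G_k=0$. By a partition of unity, we may therefore suppose that $g$ is supported in one set $\Phi(U_1)$. Put $\gamma(t)=g(\Phi(t,0))$. Increments in the chart are written $z=(\tau,w)\in R^m\times R^q$.

*Freezing the kernel.* The chord length is Lipschitz in the point and the unit direction, on compact subsets of the interior. Indeed, suppose that $S$ contains the ball of radius $\epsilon$ about $x$ and the point $x+\lambda e$. By convexity it contains $x'+(1-\vartheta)\lambda e'$ whenever

$$\vartheta=(|x-x'|+|e-e'|\,\mathrm{diam}\,S)/\epsilon\le1.$$

Exchanging the roles of $(x,e)$ and $(x',e')$ gives the claim. Define

$$K_t(z)=\frac{2\,|\det D\Phi(t,0)|}{\omega_d\,\ell(\Phi(t,0),D\Phi(t,0)z)\,|D\Phi(t,0)z|^{d-1}}.$$

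This function is even in $z$, homogeneous of degree $1-d$, comparable to $|z|^{1-d}$, and Lipschitz in $(t,z)$ for $|z|=1$. We have

$$\Phi((t,u)+z)-\Phi(t,u)=D\Phi(t,0)z+O\big(|z|(|z|+|u|)\big).$$

Hence, from $x=\Phi(t,u)$, the density of the candidate increment $z$ is comparable to $|z|^{1-d}$ and equals $K_t(z)(1+O(|z|+|u|))$.

*The correction.* If $q=2$, put $\chi_{k,t}=0$. If $q\ge3$, then

$$\bar K_t(w):=\int K_t(\tau,w)\,d\tau\asymp|w|^{1-q},\qquad\int|\tau|K_t(\tau,w)\,d\tau\le C|w|^{2-q}.$$

Let $L_{k,t}$ be the operator of Lemma 3.4 built from $a_k$ and $\bar K_t$, and let

$$H_{k,t}(u)=\int\langle\nabla\gamma(t),\tau\rangle\,a_k(|u+w|^2-|u|^2)\,K_t(z)\,dz.$$

The substitution $z\to-z$ shows that $H_{k,t}$ is odd, and (13) gives $|H_{k,t}|\le C\bar\rho^{\,2}$. Let $\chi_{k,t}$ be the odd solution of $L_{k,t}\chi=-H_{k,t}$, with $\chi_{k,t}(0)=0$. Then $|\chi_{k,t}|\le C\bar\rho$. Its series representation shows that it is jointly measurable.

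For two parameter values, one of them marked by primes,

$$L(\chi-\chi')=-(H-H')-(L-L')\chi',$$

and the right side is odd. For the values $(k,t)$ and $(k,t')$, (13) bounds the right side by $C|t-t'|\bar\rho^{\,2}$. For $(k,t)$ and $(k+1,t)$, it is bounded by $C\delta_ks_k\bar\rho$, using (6), (14) and $T_{k+1}\le T_k$. Lemma 3.4, with $j=1$ and $j=0$ respectively, yields

$$|\chi_{k,t}-\chi_{k,t'}|\le C|t-t'|\,\bar\rho,\qquad|\chi_{k,t}-\chi_{k+1,t}|\le C\delta_ks_k. \tag{18}$$

Put $G_k(\Phi(t,u))=\gamma(t)+\chi_{k,t}(u)$ on $\Phi(U_1)$, and $G_k=0$ elsewhere. Both terms vanish for $|t|\ge b$, so the formula is valid whenever $|t|<3b$ and $|u|<b$. Inequalities (15) and (16) follow.

*The drift.* Since $G_k$ is uniformly bounded, (17) is trivial if $\rho\ge b/2$. If $x\notin\Phi(U_2)$, only moves of length bounded below contribute, and (17) follows from (11). So let $x=\Phi(t,u)$ with $(t,u)\in U_2$ and $\rho<b/2$.

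By (11), candidates other than those with $|z|<b/2$ contribute $O(\rho^q)$. For $|z|<b/2$, Taylor's formula and (18) give

$$G_k(y)-G_k(x)=F(z)+O\big((|z|+\rho)^2\big),$$

where

$$F(z)=\langle\nabla\gamma(t),\tau\rangle+\chi_{k,t}(u+w)-\chi_{k,t}(u),\qquad|F(z)|\le C(|z|+\rho).$$

By (10) with $j=2$, dropping the remainder and replacing the true density by $K_t$ each cost $O(\Lambda(\rho))$. It remains to bound

$$I=\int_{|z|<b/2}F(z)\,a_k(\Delta)\,K_t(z)\,dz.$$

If $q\ge3$, the same integral over all of $R^d$ equals $H_{k,t}(u)+L_{k,t}\chi_{k,t}(u)=0$. On $|z|\ge b/2$ we have $|F|K_t\le C(1+|\tau|)^{2-d}$, which is integrable over $R^m$. Thus $|I|\le C\int a_k(\Delta)\,dw\le C\rho^q$.

If $q=2$, symmetrize in $\tau$. Evenness, homogeneity and the Lipschitz property give

$$|K_t(\tau,w)-K_t(-\tau,w)|=|K_t(\tau,w)-K_t(\tau,-w)|\le C|w|\,|z|^{-d}.$$

Hence $|I|\le C\int|w|\,|z|^{1-d}a_k(\Delta)\,dz$. Integrating out $\tau$ and using (13) gives $|I|\le C\rho^2$. $\square$

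Put $D_k=G_k(X_{k+1})-G_k(X_k)$. By (15),

$$|G_k(y)-G_k(x)|\le C(|y-x|+\rho+\rho_k(y)).$$

So (3) and (10) bound the second moment of $D_k$. By (5) and (10), replacing $a_k$ by $p_k$ in (17) costs at most $C\eta(s_k)\mu_1(\rho_k)\le C\Lambda(\rho_k)$. Therefore

$$E[D_k^2\mid\mathcal F_k]\le C\Lambda(\rho_k),\qquad\big|E[D_k\mid\mathcal F_k]\big|\le C\Lambda(\rho_k). \tag{19}$$

The last lemma gives a matching lower bound. Its second inequality is used in Section 4.

**Lemma 3.6.** *Let $q\ge3$, and let $B$ be an open set that meets every component of $M$. There are a smooth $g$ and $\epsilon_0>0$ such that, whenever $x\notin B$ and $\rho\le\epsilon_0$,*

$$\int_{\{\Delta\le\kappa T\}}\big([G_k(y)-G_k(x)]^+\big)^2\,r(x,y)\,dy\ge c\Lambda(\rho), \tag{20}$$

$$\int_{\{T\le\Delta\le2T\}}[G_k(y)-G_k(x)]^+\,r(x,y)\,dy\ge cT. \tag{21}$$

*Proof.* Take a Morse function on $M$. Move its finitely many critical points into $B$ by a diffeomorphism of each component, and extend the result to a smooth $g$ on $R^d$.

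For small $\epsilon_0$, we have $x=\Phi(t,u)$ with $(t,u)\in U_1$ in one of finitely many charts. By compactness of $M\setminus B$, the function $\gamma=g\circ\Phi(\cdot,0)$ satisfies $|\nabla\gamma(t)|\ge c$. Consider $y=\Phi(t+\tau,v)$ with $|v|\le2\rho$. By (15),

$$G_k(y)-G_k(x)=\gamma(t+\tau)-\gamma(t)+O(\rho).$$

There are thus constants $C_1,c_1$ such that this difference is at least $c|\tau|$ whenever $C_1\rho\le|\tau|\le c_1$ and $\tau$ makes an angle of at most $\pi/3$ with $\nabla\gamma(t)$. The density of $(\tau,v)$ there is at least $c|\tau|^{1-d}$.

The ball $|v|^2\le\kappa\rho^2$ lies in $\{\Delta\le\kappa T\}$. For small $\epsilon_0$ it contributes at least

$$c\rho^q\int_{C_1\rho}^{c_1}\lambda^{2-q}d\lambda\ge c\Lambda(\rho)$$

to (20). The shell $\rho^2\le|v|^2\le\rho^2+T$ corresponds to $T\le\Delta\le2T$ and has volume at least $cT\rho^{q-2}$. It contributes at least

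$$cT\rho^{q-2}\int_{C_1\rho}^{c_1}\lambda^{1-q}d\lambda\ge cT$$

to (21). $\square$

We now assemble the proof of Theorem 2.5. Part (a) follows from Lemmas 3.2 and 3.3.

On the event in (c), Lemma 3.2 gives $\sum\Lambda(\rho_k)<\infty$. By (19) and (F2), $\sum D_k$ converges. Then $G_k(X_k)$ converges by (16), and $g(X_k)$ converges by (15). Taking for $g$ each coordinate function shows that $X_k$ converges. Its limit is in $M$ because $\rho_k\to0$.

On the event in (b), necessarily $q\ge3$. Moreover $\rho_k\to0$, $\sum\Lambda(\rho_k)=\infty$, and $\mathcal L$ lies in one component. Take $B$ and $g$ as in Lemma 3.6. We have $e^{\theta D}-1\ge\theta D+\theta^2(D^+)^2/2$. By (3), (19) and (20), we can therefore fix $\theta$ so large that

$$E[e^{\theta D_k}-1\mid\mathcal F_k]\ge\Lambda(\rho_k)\quad\text{whenever }X_k\notin B\text{ and }\rho_k\le\epsilon_0.$$

The variables $W_k=\exp(\theta G_k(X_k))$ lie between two positive constants. By (16), $W_{k+1}-W_k$ differs from $\xi_k=W_k(e^{\theta D_k}-1)$ by an absolutely summable sequence. The conditional variance of $\xi_k$ is at most $C\Lambda(\rho_k)$. If $X_k$ eventually avoided $B$, the conditional mean of $\xi_k$ would eventually be at least $c\Lambda(\rho_k)$. Then (F2) would force $W_k\to\infty$, which is impossible. So $B$ is visited infinitely often.

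Apply this to the countable family $\mathcal B$ of sets of the following form: a small ball of rational radius, centered at a point of a countable dense subset of one component, together with small neighborhoods of all the other components. It follows that $\mathcal L$ fills the component that contains it. This proves Theorem 2.5.

The singularity of the density (2) is what makes convergence possible. If (2) is replaced by a density bounded above and below, then under Conditions 2.1–2.3 a move of any kind has probability at most $C\rho_k^q$. Finiteness of $\sum\rho_k^q$ would then stop the chain at a point outside $M$, contradicting $\rho_k\to0$. The first part of Lemma 3.3 still applies, so $\mathcal L\supset M$ for every schedule.

## 4. Application to Noisy Objective Functions

Suppose now that $q\ge2$, $T_k>0$, and SA is run on estimates of $f$. Its acceptance probability is

$$\mathcal P_k=m_{T_k}(\Delta+\Xi_k),\qquad m_T(u)=e^{-u^+/T},$$

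where $\Xi_k$ is the estimation error at $Y_{k+1}$ minus that at $X_k$. Ghate and Smith [9] obtain value convergence when the temperatures vanish and the errors are $o(T_k)$ in probability. For the iterates we offer two alternative conditions. The first allows bias and dependence of any kind. The second describes the experiments in [9].

**Condition 4.1.** *There is a constant $A$ such that*
$$E[e^{|\Xi_k|/T_k}\mid\mathcal F_k,Y_{k+1}]\le1+A\eta(s_k).$$

For $q\ge3$, this holds whenever $|\Xi_k|\le C\Lambda(s_k)$, and in particular whenever $|\Xi_k|\le CT_k^{3/2}$.

**Condition 4.2.** *Each of the two estimates is an average of $N_k$ fresh independent observations. The observation errors have one fixed centered sub-Gaussian law, with variance $\sigma^2>0$. The sample sizes $N_k$ are $\mathcal F_k$-measurable and nondecreasing, and $N_kT_k^2\ge1$.*

**Corollary 4.3.** *Let $q\ge2$ and $T_k>0$. Suppose that Conditions 2.1 and 2.2 hold, together with Condition 4.1 or Condition 4.2. Then the conclusions of Theorem 2.5 hold for noisy SA.*

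*Proof.* We verify Conditions 2.3 and 2.4 for a sufficiently small $\kappa$.

*Proof under Condition 4.1.* The ratio $\mathcal P_k/m_{T_k}(\Delta)$ lies between $e^{-|\Xi_k|/T_k}$ and $e^{|\Xi_k|/T_k}$. By Jensen's inequality,

$$(1+A\eta(s_k))^{-1}\le p_k(y)/m_{T_k}(\Delta)\le1+A\eta(s_k).$$

Take $a_k=m_{T_k}$ and use (7).

*Proof under Condition 4.2.* Let $Z$ be standard normal and $\sigma_k=\sigma\sqrt{2/N_k}$, so that $\sigma_k\le CT_k$. Put $a_k(\Delta)=E_Z\,m_{T_k}(\Delta+\sigma_kZ)$.

Conditionally, $\Xi_k/T_k$ and $\sigma_kZ/T_k$ are symmetric and uniformly sub-Gaussian. Hence $p_k$ and $a_k$ are at least $1/(2e)$ when $\Delta\le T_k$, and are always at most $Ce^{-\Delta^+/T_k}$. This gives (3) for both.

Next, $m_T(u)=P[u\le T\mathcal E]$ for an independent standard exponential $\mathcal E$. The Berry–Esseen theorem, applied conditionally on $\mathcal E$, gives $|p_k-a_k|\le CN_k^{-1/2}\le CT_k$. The geometric mean of this bound and the exponential bound is $Cs_ke^{-\Delta^+/(2T_k)}$. Since $s_k\le C\eta(s_k)$, (5) holds.

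For (6), first change $\sigma_k$ to $\sigma_{k+1}$, using $|m_T'(u)|\le T^{-1}e^{-|u|/T}$. Then change $T_k$ to $T_{k+1}$, using (7). As $E[(1+|Z|)e^{\sigma_k|Z|/T_k}]\le C$, we obtain (6) with

$$\delta_k=C(\sigma_k-\sigma_{k+1}+T_k-T_{k+1})/T_k.$$

Finally, $\sigma_k\le CT_k$ gives $\delta_ks_k\le C(\sqrt{\sigma_k}-\sqrt{\sigma_{k+1}}+s_k-s_{k+1})$, which is summable. $\square$

For biased errors and $q\geq 3$, the exponent $3/2$ cannot be lowered.

**Proposition 4.4.** *Let $q\ge3$ and $T_k>0$, and assume Conditions 2.1 and 2.2. Let $\epsilon_k\in[0,T_k]$ be adapted. Suppose that $\sum\Lambda(s_k)<\infty$ and $\sum\epsilon_k=\infty$ almost surely. Then there are errors $\Xi_k\in\{0,-\epsilon_k\}$, determined by the past and the candidate, for which almost surely $f(X_k)\to0$ and $\mathcal L$ is an entire component of $M$.*

*Proof.* Any such errors satisfy Condition 2.3. By Lemmas 3.2 and 3.3, $\sum\Lambda(\rho_k)<\infty$, $f(X_k)\to0$, and $\mathcal L$ lies in one component.

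List the members of $\mathcal B$ so that each appears infinitely often, and take them in turn as targets. While the target is $B$, use the functions $G_k$ of Lemma 3.6 built from $a_k=m_{T_k}$, and set

$$\Xi_k=-\epsilon_k\,1\{G_k(Y_{k+1})>G_k(X_k)\}.$$

Pass to the next target after the first step that ends in $B$.

These errors raise the acceptance probability only for moves that increase $G_k$. For such moves with $T_k\le\Delta\le2T_k$, they raise it by at least $e^{-2}\epsilon_k/T_k$. By (17) and (21),

$$E[D_k\mid\mathcal F_k]\ge c\epsilon_k-C\Lambda(\rho_k)\quad\text{whenever }X_k\notin B\text{ and }\rho_k\le\epsilon_0.$$

The second moment bound in (19) used only (3), (10) and (15), so it still holds. If some target were never reached, (F2) and (16) would give $G_k(X_k)\to\infty$, although $G_k$ is bounded. Every member of $\mathcal B$ is therefore visited infinitely often. $\square$

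For example, take $T_k=(k+1)^{-\alpha}$ with $2/3<\alpha<1$, and $\epsilon_k=1/(k+1)=T_k^{1/\alpha}$. These errors are $o(T_k)$, as required in [9], yet they turn a convergent sequence of iterates into one that fills a component of $M$. The exponent $1/\alpha$ can be taken arbitrarily close to $3/2$.

## 5. Example: Lennard-Jones Clusters with Noise

The test problem in [9] places $n$ particles in $[-1,1]^3$ with pair potential $\lambda^{-12}-2\lambda^{-6}$ at distance $\lambda$. For $n=3$ or $4$, subtracting the minimum energy gives

$$f(x)=\sum_{i<j}\big(|x_i-x_j|^{-6}-1\big)^2.$$

We set $f=1$ on the null set where particles coincide. We take $X_0$ to be an interior, non-optimal configuration of distinct particles.

The minimizers are the regular simplices with unit sides. At such a configuration the $n(n-1)/2$ distances have independent gradients. Indeed, a linear relation among the gradients gives a relation among the edge vectors at each vertex, and these vectors are independent. Hence the zero set of $f$ in $R^{3n}$ is a manifold of codimension $q=n(n-1)/2$, and the Hessian has rank $q$ on it.

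Following [9], let $T_k=(k+1)^{-\alpha}$ and $N_k=\lceil(k+1)^\beta\rceil$ with $\beta\ge2\alpha>0$, and let the noise be normal or uniform. Condition 4.2 then holds.

We first remove translations by running the algorithm on

$$S=\Big\{x\in[-1,1]^{3n}:\sum_ix_i=0\Big\},$$

viewed as a subset of a space of dimension $3n-3$. Translation invariance of $f$ preserves the rank of the Hessian. The circumradii $\sqrt{1/3}$ and $\sqrt{3/8}$ are less than $1$, so $M$ is interior and Condition 2.1 holds. For $n=3$, $M$ is one copy of the rotation group and $q=3$. For $n=4$, it consists of two copies, the mirror images of the labeled tetrahedron, and $q=6$. Corollary 4.3 gives the following.

**Corollary 5.1.** *With the centroid fixed, the almost sure behavior of noisy SA is as in Table 1.*

Table 1. Limit points of the annealed cluster with fixed centroid.

| $n$ | Cooling exponent | Behavior |
|---|---|---|
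| 3 | $\alpha\le2/3$ | every orientation is a limit point |
| 3 | $\alpha>2/3$ | the cluster converges |
| 4 | $\alpha\le1/3$ | every orientation of both mirror images is a limit point |
| 4 | $1/3<\alpha\le2/3$ | the limit points are all orientations of exactly one mirror image |
| 4 | $\alpha>2/3$ | the cluster converges |

In the experiments of [9], $n=3$ and the centroid is free. Some minimizers then touch the walls, so Condition 2.1 fails. The same threshold nevertheless governs the set $M^\circ$ of minimizers interior to the box.

**Corollary 5.2.** *Let $n=3$ and $S=[-1,1]^9$. If $\alpha\le2/3$, then $\mathcal L\supset M^\circ$ almost surely. If $\alpha>2/3$, then almost surely either $X_k$ converges to a point of $M^\circ$ or $\mathcal L\cap M^\circ=\emptyset$, and the first alternative has positive probability.*

*Proof.* The first part of Lemma 3.3 uses only lower bounds near an interior minimizer. It gives the first claim, since $\rho_k\ge s_k$.

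Let $\alpha>2/3$. Fix $x_*\in M^\circ$ and a chart centered at $x_*$, and put $U=\Phi(U_1)$. The bounds (8) remain valid, because the zero set in $R^9$ is nondegenerate and $S$ is compact. Thus Lemma 3.1 and (12) hold when the current point is in $U$. So do Lemma 3.5 and (19), for test functions compactly supported in the interior of $S$.

Take $g$ supported in $U$ with $g(x_*)=1$. Then $G_k=0$ outside $U$. Let $\zeta$ be the first time $k\ge j$ at which $X_k\notin U$. Summing (12) with $\psi=\Lambda$ gives

$$E\Big[\sum_{j\le k<\zeta}\Lambda(\rho_k)\ \Big|\ \mathcal F_j\Big]\le C\varphi(R(X_j))+C\sum_{k\ge j}\Lambda(s_k).$$

The right side is arbitrarily small when $j$ is large and $X_j$ is near $x_*$. So are $|G_j(X_j)-1|$ and the deterministic sum $\sum_{k\ge j}\delta_ks_k$. On $\{\zeta<\infty\}$ we have $G_\zeta(X_\zeta)=0$. By (16), (19), and the Markov and Doob inequalities, there are therefore $j_0\ge1$ and an open neighborhood $U'$ of $x_*$ such that

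$$P[\zeta=\infty\mid\mathcal F_j]\ge1/2\quad\text{whenever }j\ge j_0\text{ and }X_j\in U'.$$

On $\{\zeta=\infty\}$ we have $\sum\Lambda(\rho_k)<\infty$. The proof of Theorem 2.5(c), with the coordinate functions cut off outside a neighborhood of $\overline U$, then gives convergence to a point of $M^\circ$. This has positive probability, since $P[X_{j_0}\in U']>0$.

By Lévy's zero-one law, the conditional probability of convergence given $\mathcal F_j$ tends to the indicator of that event. Hence $X_k$ converges almost surely on the event that $U'$ is visited infinitely often. Countably many such sets $U'$ cover $M^\circ$, which completes the proof. $\square$

We have not determined the behavior of runs whose limit points all touch the walls. Of the eight experiments reported in [9], the two with $\alpha=0.60$ and $\alpha=0.65$ fall under the first case of Corollary 5.2: continued indefinitely, they approach every interior minimizer. The other six approach at most one.

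### REFERENCES

1. Banyaga, A., and Hurtubise, D. E., A proof of the Morse–Bott lemma, *Expositiones Mathematicae*, 22 (2004) 365-373.
2. Bélisle, C. J. P., Convergence theorems for a class of simulated annealing algorithms on $R^d$, *Journal of Applied Probability*, 29 (1992) 885-895.
3. Benveniste, A., Métivier, M., and Priouret, P., *Adaptive Algorithms and Stochastic Approximations*, Springer, Berlin, (1990).
4. Beskos, A., Roberts, G., Thiery, A., and Pillai, N., Asymptotic analysis of the random walk Metropolis algorithm on ridged densities, *Annals of Applied Probability*, 28 (2018) 2966-3001.
5. Bou-Rabee, N., Eberle, A., and Oberdörster, S., Ballistic convergence in Hit-and-Run Monte Carlo and a coordinate-free randomized Kaczmarz algorithm, arXiv:2412.07643, (2024).
6. Chiang, T.-S., Hwang, C.-R., and Sheu, S.-J., Diffusion for global optimization in $R^n$, *SIAM Journal on Control and Optimization*, 25 (1987) 737-753.
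7. Dereich, S., and Kassing, S., Cooling down stochastic differential equations: almost sure convergence, *Stochastic Processes and their Applications*, 152 (2022) 289-311.
8. Gerber, M., and Bornn, L., Improving simulated annealing through derandomization, *Journal of Global Optimization*, 68 (2017) 189-217.
9. Ghate, A., and Smith, R. L., Adaptive search with stochastic acceptance probabilities for global optimization, *Operations Research Letters*, 36 (2008) 285-290.
10. Hwang, C.-R., Laplace's method revisited: weak convergence of probability measures, *Annals of Probability*, 8 (1980) 1177-1182.
11. Katzenberger, G. S., Solutions of a stochastic differential equation forced onto a manifold by a large drift, *Annals of Probability*, 19 (1991) 1587-1628.
12. Robbins, H., and Siegmund, D., A convergence theorem for non negative almost supermartingales and some applications, in *Optimizing Methods in Statistics*, Academic Press, New York, (1971) 233-257.
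13. Romeijn, H. E., and Smith, R. L., Simulated annealing for constrained global optimization, *Journal of Global Optimization*, 5 (1994) 101-126.
14. Smith, R. L., Efficient Monte Carlo procedures for generating points uniformly distributed over bounded regions, *Operations Research*, 32 (1984) 1296-1308.
15. Williams, D., *Probability with Martingales*, Cambridge University Press, Cambridge, (1991).
16. Zabinsky, Z. B., Smith, R. L., McDonald, J. F., Romeijn, H. E., and Kaufman, D. E., Improving Hit-and-Run for global optimization, *Journal of Global Optimization*, 3 (1993) 171-192.
17. Zhou, Z., and Spall, J. C., Blind random search with noisy measurements: almost sure convergence and convergence rates, arXiv:2610.33302, (2026).
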